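\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}
\title{Optimal Rate of Convergence for Sequential Sampling under
Finite Means and a Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast an adaptive policy can learn to sample from $k$
populations under an average cost constraint, when no moment beyond
the first is assumed. The criterion is Spitzer's series: the expected
time, on a logarithmic scale, that the average outcome spends more
than $\epsilon$ below the optimal value. For nonpositive outcomes with
means in $[-1,0]$, we show that its minimax value over consistent
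policies is $\sum_i\log(1+w_i/\epsilon)$ up to absolute constants,
where $w_i$ is the largest frequency at which population $i$ can be
afforded. One policy attains this order for all $\epsilon$, whereas
forced sampling with sample means can make the series diverge. We also
show that, for countably many populations with bounded first absolute
moments and costs $c_i$, a consistent policy exists if and only if
$\sum_i1/c_i<\infty$.
\end{abstract}

\section{Introduction}

This paper concerns the limits of adaptive sampling from populations
that are only known to have finite means. An experimenter draws one
observation per period from one of $k$ populations, pays a known cost
$c_i$ for population $i$, and has an average budget $C_0$ per period.
\cite{bk12} prove that finite means suffice for a consistent policy,
under which the average outcome $S_n/n$ tends almost surely to the
complete information value $z^*$. They examine the rate of convergence
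by simulation. We ask whether their theorem has a quantitative form
that involves the means alone, and whether it holds for infinitely
many populations.

A population may hide its whole mean in an event of very small
probability, so no such guarantee is possible at a prescribed period.
One may still hope to bound the number of orders of magnitude of $n$
at which a policy does badly. For a single population this is
classical. \cite{spitzer} shows that an i.i.d.\ sequence has finite
mean $\mu$ if and only if $\sum_nn^{-1}P(|S_n/n-\mu|>\epsilon)<\infty$
for all $\epsilon>0$. We therefore use the criterion
\begin{equation}\label{D}
D_\epsilon=\sum_{n=1}^\infty\frac1n\,P\Big(\frac{S_n}{n}<z^*-\epsilon\Big).
\end{equation}

The bandit literature, which starts with the consistent policy of
\cite{rob52}, mostly measures convergence by the regret and makes
stronger assumptions. \cite{lr85} find the optimal logarithmic regret
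in parametric models, and \cite{bkk17} do so under a cost constraint.
\cite{ht12} allow outcomes that are bounded only from above, provided
that a moment generating function exists. When a moment of order
$p\in(1,2]$ is bounded, \cite{bcl13} show that the minimax regret is
$k^{1-1/p}n^{1/p}$ up to logarithms, which becomes trivial at $p=1$.
\cite{gm26} and \cite{dn26} study adaptation to unknown moments.

Closer to our setting, \cite{ck15} obtain almost sure regret of
arbitrarily slow growth from the strong law alone. \cite{anj21} show
that, for distributions with an unknown moment of order above one, the
expected regret can be brought arbitrarily close to logarithmic order,
but not down to it. These guarantees take effect after a time that
cannot be bounded in terms of the means. \cite{mm21} use, as we do, a
criterion that ignores errors below $\epsilon$, for bounded outcomes.
\cite{ly95} treat countably many populations under exponential tail
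conditions. We know of no earlier bound on \eqref{D} in terms of the
means for an adaptive policy, even without the cost constraint.

Our contribution is to determine the minimax order of \eqref{D}. Let
$w_i$ be the largest affordable frequency of population $i$. For
nonpositive outcomes with means in $[-1,0]$ we prove that
\begin{equation}\label{main}
\frac12\sum_{i=1}^k\log\Big(1+\frac{w_i}\epsilon\Big)
\le\inf_{\pi}\sup_fD_\epsilon(\pi,f)
\le\kappa\sum_{i=1}^k\log\Big(1+\frac{w_i}\epsilon\Big),
\end{equation}
where $\pi$ ranges over consistent policies, $f$ over distributions,
and $\kappa$ is an absolute constant. Under complete information the
corresponding value is $\log(1+1/\epsilon)$. In the unconstrained
problem of Robbins, the price of learning is thus a factor of order
$k$. The policies of \cite{bk12} with sample means can have
$D_\epsilon=\infty$, whatever their sparse sequences. Finally, the sum
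in \eqref{main} marks the exact limit of their consistency theorem.
For infinitely many populations with bounded first absolute moments
and outcomes of either sign, a consistent policy exists precisely when
this sum converges.

Section 2 sets out the model. Section 3 proves the lower bounds, and
Section 4 constructs a policy that attains \eqref{main}. Section 5
treats countably many populations, and Section 6 lists open questions.

\section{Model description}

There are $k\ge2$ independent populations, with $k$ finite unless
stated otherwise. Population $i$ yields i.i.d.\ outcomes
$X_{i1},X_{i2},\ldots$ with distribution $f_i$ and finite mean
$\mu_i$. We call $f=(f_i)$ an instance. The costs
$0<c_1\le c_2\le\cdots$ and the budget $C_0>c_1$ are known. We allow
$C_0\ge c_k$, which is the unconstrained problem. Except in Lemma
\ref{slln} and Section 5, we make the following assumption.

\begin{as}\label{neg}
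The outcomes have a known upper bound, which we take to be zero.
\end{as}

Let $F^-$ be the class of these instances. Let $F^b\subset F^-$
consist of the instances whose outcomes all lie in one bounded
interval, which may depend on the instance. It is convenient to work
with the losses $Y_{im}=-X_{im}\ge0$ and their means $\ell_i=-\mu_i$.
Throughout, $\kappa$ denotes an absolute constant that may change from
line to line.

\subsection{Complete information framework}

For known $f$ the optimal value is
\[
z^*=\max\Big\{x\cdot\mu:\ \sum_ic_ix_i\le C_0,\ \sum_ix_i=1,\ x\ge0\Big\},
\]
and we write $\ell^*=-z^*$. Let $K$ be the set of basic feasible
solutions. Each $x\in K$ has at most two positive coordinates. If
$k=\infty$, then $K$ consists of the basic feasible solutions of all
finite subproblems and $z^*=\sup_{x\in K}x\cdot\mu$. Define
\[
w_i=1\ \text{ if }c_i\le C_0,\qquad
w_i=\frac{C_0-c_1}{c_i-c_1}\ \text{ if }c_i>C_0 .
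\]
Every feasible $x$ satisfies $\sum_{j\ge i}x_j\le w_i$. With $e_i$ the
unit vectors, the solution $x^{(i)}=w_ie_i+(1-w_i)e_1$ belongs to $K$.

If an optimal $x$ is used for randomization in every period, the
losses are i.i.d.\ with mean $\ell^*$. Let $L_n$ be their partial
sums, $Z_n=L_n-n(\ell^*+\epsilon)$ and $\nu=\min\{n\ge1:Z_n\le0\}$.
The identity $\log E\nu=\sum_nn^{-1}P(Z_n>0)$
\citep[Section XII.7]{feller} and Wald's identity give
$D_\epsilon=\log(E|Z_\nu|/\epsilon)$. Now $|Z_\nu|\le\ell^*+\epsilon$,
with equality if $L_1=0$. Hence
\begin{equation}\label{complete}
\log(1+\ell^*/\epsilon)+\log P(L_1=0)\le D_\epsilon\le\log(1+\ell^*/\epsilon).
\end{equation}

Without Assumption \ref{neg} there is no bound of this kind. If every
population has outcome $N$ with probability $1/N$ and zero otherwise,
then $z^*=1$, and for $\epsilon<1$ every policy has
$D_\epsilon\ge\sum_nn^{-1}(1-1/N)^n=\log N$.

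\subsection{Incomplete information framework}

A policy $\pi$ selects the population $A_t$ of period $t$ on the basis
of the past and an independent uniform variable. Let $T_i(n)$ be the
number of samples from population $i$ in the first $n$ periods. Let
$S_n$, $L_n=-S_n$ and $C_n$ be the total outcome, loss and cost. We
write $D_\epsilon(\pi,f)$ for \eqref{D}. The next definition is that of
\cite{bk12}, relative to a class of instances.

\begin{defn}
A policy is consistent on a class if, for every $f$ in the class,
$\limsup_nEC_n/n\le C_0$ and $S_n/n\to z^*$ a.s.
\end{defn}

\begin{defn}
A policy is basic if in each period $t$ it draws $A_t$ from a vector
$x_t\in K$ determined by the past.
\end{defn}

A basic policy satisfies $EC_n\le nC_0$ for every $n$, which is the
stricter constraint proposed by \cite{bk12}. It also obeys a strong
law, by the usual truncation argument.

\begin{lem}\label{slln}
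Let $k\le\infty$ and $\sum_iw_iE|X_{i1}|<\infty$. Under a basic policy,
$n^{-1}(S_n-\sum_{t\le n}x_t\cdot\mu)\to0$ a.s.
\end{lem}

\begin{proof}
Given the past, the law of the outcome of period $t$ is dominated by
the measure $Q=\sum_iw_if_i$, and $\int|y|\,dQ<\infty$. Replace this
outcome by zero if its absolute value exceeds $t$. This happens
finitely often a.s., since $\sum_tQ(|y|>t)<\infty$, and it changes the
conditional mean by at most $\int_{|y|>t}|y|\,dQ\to0$. Since
$\sum_tt^{-2}\int_{|y|\le t}y^2\,dQ<\infty$, the martingale strong law
applies to the modified outcomes.
\end{proof}

\section{Lower bounds for consistent policies}

We first show that every population other than the cheapest adds its
own term to the worst case of $D_\epsilon$.

\begin{thm}\label{lower}
Let $\pi$ be consistent on $F^b$, and let $\epsilon,m_1,\ldots,m_k>0$.
Then
\[
\sup\{D_\epsilon(\pi,f):\ f\in F^b,\ \ell_i\le m_i\text{ for all }i\}
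\ge\sum_{i=2}^k\log\Big(1+\frac{w_im_i}\epsilon\Big).
\]
\end{thm}

The proof hides the means in rare large losses, a device that goes
back to \cite{bs56}. We arrange that the populations appear optimal
one after another, so that a consistent policy is exposed to each of
them in turn.

Fix numbers $0<\delta_2<\delta_3<\cdots<\delta$ and
$\alpha_i\ge\delta$. Population 1 has constant loss $\delta$.
Population $i\ge2$ has loss $\delta_i+N_i$ with probability
$\alpha_i/N_i$, which we call a spike, and loss $\delta_i$ otherwise.
Thus $\ell_i=\delta_i+\alpha_i$ and $\ell^*=\delta$. Let $\sigma_i$ be
the first period in which a spike of population $i$ is observed. We
need an intermediate result on these times, which will be used again
in Section 5.

\begin{lem}\label{spikes}
Let $k\le\infty$, let $\pi$ be consistent on $F^b$, and let
$\eta_i\in(0,1)$. Put $N_1=1$. We can choose $N_i\ge N_{i-1}/\eta_i$,
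and realize the sampling process together with independent standard
exponential variables $\mathcal E_i$, so that
\[
P\Big(\Big|\frac{\sigma_i}{N_i}-\frac{\mathcal E_i}{\alpha_iw_i}\Big|>\eta_i\Big)\le\eta_i
\quad\text{for all }i\ge2.
\]
\end{lem}

\begin{proof}
Take independent Poisson processes of rate one, and let $\mathcal E_i$
be the first point of process $i$. Put
$\theta_i=-\log(1-\alpha_i/N_i)$, and declare sample $m$ of population
$i$ a spike if process $i$ has a point in $((m-1)\theta_i,m\theta_i]$.
Let $f^{(i)}$ be the instance in which each population $j>i$ has
constant loss $\delta_j$ instead. We run $\pi$ on all these instances
with the same uniform variables.

Suppose that $N_j$ has been chosen for $j<i$, and consider
$f^{(i-1)}\in F^b$. Denote its mean losses by $\ell'$ and put
$v=\delta-(\delta-\delta_i)w_i$. For a probability vector $x$ with
$U=\sum_{j\ge i}x_j$ we have
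\begin{equation}\label{freq}
x\cdot\ell'-v\ge(\delta-\delta_i)(w_i-U)+(\delta_{i+1}-\delta_i)(U-x_i).
\end{equation}
Hence $v$ is the optimal loss, attained by $x^{(i)}$.

Apply \eqref{freq} to $x_j=T_j(n)/n$. The left side tends to zero
a.s., by consistency and the strong law for bounded martingale
differences. Therefore $(w_i-U)^+\to0$ a.s. Also
$C_n/n\ge c_1+(c_i-c_1)U$ and $U\le1$, so $\limsup_nEU\le w_i$. It
follows that $U\to w_i$ in $L^1$, and then \eqref{freq} gives
$T_i(n)/n\to w_i$ in probability.

The runs on $f^{(i)}$ and $f^{(i-1)}$ agree until the first spike of
population $i$. So under $f^{(i)}$ we have $\sigma_i\le n$ if and only
if $\mathcal E_i\le\theta_iT_i(n)$, where $T_i(n)$ is the count under
$f^{(i-1)}$. For each $y>0$,
$\theta_iT_i(\lfloor yN_i\rfloor)\to\alpha_iw_iy$ in probability as
$N_i\to\infty$. Consequently
$\sigma_i/N_i\to\mathcal E_i/(\alpha_iw_i)$ in probability.

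Choose $N_i$, and then an integer $t_i$, so large that under $f^{(i)}$,
with probability at least $1-\eta_i/2$, the required approximation
holds and $\sigma_i\le t_i$. At each later stage $j$, require in
addition that $N_j\ge2^j\alpha_jt_i/\eta_i$. The final run then differs
from the run on $f^{(i)}$ during the first $t_i$ periods with
probability at most $t_i\sum_{j>i}\alpha_j/N_j\le\eta_i/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\delta<\frac12\min_im_i$ and $\alpha_i=m_i-\delta_i$, and apply
Lemma \ref{spikes} with $\eta_i=\eta$. Put $y_0=1/(\delta+\epsilon)$.
The intervals $[\eta y_0N_i,y_0N_i)$ are disjoint. If $n$ lies in
interval $i$ and $\sigma_i\le n$, then
$L_n\ge N_i>n(\ell^*+\epsilon)$. Hence
\[
D_\epsilon(\pi,f)\ge\sum_{i=2}^k\ \sum_{\eta y_0N_i\le n<y_0N_i}\frac{P(\sigma_i\le n)}n .
\]
As $\eta\to0$, we have $N_i\to\infty$ and
$P(\sigma_i\le yN_i)\to1-e^{-\alpha_iw_iy}$ uniformly in $y\ge0$. The
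lower limit of the inner sum is therefore at least
\[
\int_0^{y_0}\frac{1-e^{-\alpha_iw_iy}}y\,dy\ge\log(1+\alpha_iw_iy_0),
\]
because $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. Now let $\delta\to0$.
\end{proof}

We next consider the policy $\pi^0$ of \cite{bk12}. It uses disjoint
increasing sequences $(\tau_{j,m})_{m\ge1}$ with
$\tau_{j,m}/m\to\infty$, and selects population $j$ in the periods
$\tau_{j,m}$. In all other periods it follows an optimal solution of
the linear program with estimated means.

\begin{thm}\label{forced}
Let $\pi^0$ use the sample means and any such sequences. For every
$0<\epsilon<w_2$ there is $f\in F^-$, with all $\ell_i\le1$, such that
$D_\epsilon(\pi^0,f)=\infty$.
\end{thm}

\begin{proof}
Choose $\eta>0$ with $\epsilon<w_2(1-\eta)-\eta$. Population 2 has loss
$N_r$ with probability $\eta2^{-r}/N_r$, for $r\ge1$, and zero
otherwise. Here the $N_r$ are increasing even integers with
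$N_r/2\ge\max_j\tau_{j,1}$. All other populations have constant loss
one. Then $\ell_2=\eta$ and
$\ell^*+\epsilon=1-w_2(1-\eta)+\epsilon<1-\eta$.

With probability at least $p_r=1-\exp(-\eta2^{-r-1})$, the value $N_r$
occurs among the first $N_r/2$ samples of population 2. Its sample
mean loss then exceeds one as long as $N_r/2\le T_2<N_r$, and during
that time it is selected only when forced. So $T_2(n)\le N_r$ for
$n\le\tau_{2,N_r/2}$. If also $n\ge N_r/\eta$, then
$L_n\ge(1-\eta)n$. Hence
\[
D_\epsilon(\pi^0,f)\ge p_r\sum_{N_r/\eta\le n\le\tau_{2,N_r/2}}\frac1n .
\]
Since $\tau_{2,m}/m\to\infty$, we can choose each $N_r$ so that the
right side exceeds $r$.
\end{proof}

\section{Construction of a policy with optimal rate}

For an integer $m\ge0$ and a real $N>0$, delete the
$r=\lfloor\sqrt{N/(m+1)}\rfloor$ largest of $Y_{i1},\ldots,Y_{im}$, or
all of them if $r\ge m$. Let $I_i(m,N)$ be the sum of the remaining
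losses divided by $m+1$. It is nonnegative and nonincreasing in $N$.
Define $\pi^*$ as the basic policy for which $x_t$ minimizes
\[
J_t(x)=\sum_{i:\,x_i>0}x_i\,I_i\big(T_i(t-1),\,tx_i\big),\qquad x\in K,
\]
with ties broken in a fixed order.

Thus a population is forgiven its worst losses when it has been
sampled less often than $x$ prescribes. The ingredients are familiar.
Optimistic linear programs are used by \cite{ad14} and \cite{bkk17},
robust estimators by \cite{bcl13}, and trimming by \cite{dn26}. The
idea of tying the degree of optimism to the ratio $N/m$ comes from
\cite{lai87} and \cite{ab09}.

\begin{thm}\label{upper}
Policy $\pi^*$ is consistent on $F^-$. There is an absolute constant
$\kappa$ such that, for every $f\in F^-$ and $\epsilon>0$,
\[
D_\epsilon(\pi^*,f)\le\kappa\sum_{i=1}^k\log\Big(1+\frac{w_i\ell_i}\epsilon\Big).
\]
\end{thm}

The proof rests on three lemmas. The first concerns the index. The
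second bounds the total variation of the linear program as the tails
of the distributions are gradually revealed. The third shows that the
policy does well at times when this variation is locally small.

For $b>0$ and $y\ge0$ define the smoothed truncation
\[
\varphi_b(y)=\int_0^1\min(y,bz)\,dz=y\wedge b-\frac{(y\wedge b)^2}{2b}.
\]

\begin{lem}\label{index}
Let $I(m,N)$ be computed from i.i.d.\ copies $Y_1,Y_2,\ldots$ of an
integrable $Y\ge0$.

(a) For all $N,\eta>0$,
\[
P\big(I(m,N)>EY+\eta\text{ for some }m\big)\le\kappa\,E(Y^{9/8})\,\eta^{-9/8}N^{-1/8}.
\]

(b) For each $b>0$ there is a function $\xi\ge0$ of the sequence
$(Y_l)$, with $E\xi\le1$, such that for all $m$ and $N$,
\[
I(m,N)\ge E\varphi_b(Y)-\frac b{m+1}\Big(1+\xi+\sqrt{\frac N{m+1}}\Big).
\]
\end{lem}

\begin{proof}
(a) Let $M=E(Y^{9/8})$. For $B=1,2,4,\ldots$ consider the range
$B\le m+1<2B$. Put $R=\max(1,\sqrt{N/(2B)})$, so that $R\le r+1$, and
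$b=B\eta/\sqrt R$. Suppose that fewer than $R$ of $Y_1,\ldots,Y_{2B}$
exceed $b$, and that the first $2B$ centered partial sums of
$Y_l\wedge b$ are at most $B\eta$. Then all values above $b$ are
deleted, and $I(m,N)\le EY+\eta$ throughout the range. By the
inequalities of Markov and Kolmogorov, the supposition fails with
probability at most
\[
\frac{2BM}{b^{9/8}R}+\frac{2BMb^{7/8}}{(B\eta)^2}
=4M\eta^{-9/8}B^{-1/8}R^{-7/16}.
\]
The terms $B^{-1/8}R^{-7/16}$ decay geometrically on both sides of
$B=N/2$, and their sum is at most $\kappa N^{-1/8}$.

(b) Put $h=E\varphi_b(Y)\le b$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
we have $Ee^{-(Y\wedge b)/b}\le e^{-h/b}$. The maximal inequality for
nonnegative supermartingales shows that
\[
\xi=\sup_{m\ge0}\frac1b\Big(mh-\sum_{l\le m}Y_l\wedge b\Big)
\]
satisfies $P(\xi>z)\le e^{-z}$. Finally,
$(m+1)I(m,N)\ge\sum_{l\le m}Y_l\wedge b-rb\ge(m+1)h-b(1+\xi+r)$.
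\end{proof}

Fix $f\in F^-$ and $\epsilon>0$. For each level $s\in\mathbb Z$ let
\[
h_i^s=E\varphi_{2^s}(Y_{i1}),\qquad a_i^s=h_i^s-h_i^{s-1}.
\]
As $s$ runs from $-\infty$ to $\infty$, $h_i^s$ increases from $0$ to
$\ell_i$. The function $b\mapsto\varphi_b(y)$ is concave with
derivative $(y\wedge b)^2/(2b^2)$, so
$\varphi_b(y)-\varphi_{b/2}(y)\ge(y\wedge b)^2/(4b)$. Hence, for
$u=2^s$,
\begin{equation}\label{mom}
E(Y_{i1}\wedge u)^2\le4ua_i^s,\quad
P(Y_{i1}>u)\le\frac{4a_i^s}u,\quad
E(Y_{i1}\wedge u)\le h_i^s+2a_i^s.
\end{equation}
Define
\begin{align*}
v_s&=\min_{x\in K}x\cdot h^s,& G_s&=\ell^*+\epsilon-v_s,\\
\Gamma_s(x)&=x\cdot h^s-v_s+G_s,&
\Delta_i^s&=\min_{x\in K,\,x_i>0}\Gamma_s(x)/x_i.
\end{align*}
Here $G_s$ is the margin for error left by the truncated problem. It
decreases from $\ell^*+\epsilon$ to $\epsilon$. Note that, for
$x\in K$,
\begin{equation}\label{basic}
G_s=\min_{x'\in K}\Gamma_s(x'),\qquad
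x_i\le\frac{\Gamma_s(x)}{\Delta_i^s},\qquad
\epsilon\le G_s\le w_i\Delta_i^s .
\end{equation}
We measure the variation at level $s$ by
\[
\psi_s=\sum_{i=1}^k\log(1+q_i^s)+2\log\frac{G_{s-1}}{G_s},
\qquad q_i^s=\frac{a_i^s}{\Delta_i^{s-1}} .
\]

\begin{lem}\label{variation}
(a) $e^{-\psi_s}\le\Gamma_s(x)/\Gamma_{s-1}(x)\le e^{\psi_s}$ for all
$x\in K$.

(b) $\sum_{s\in\mathbb Z}\psi_s\le8\sum_i\log(1+w_i\ell_i/\epsilon)$.
\end{lem}

\begin{proof}
By definition,
$\Gamma_{s-1}(x)+x\cdot a^s=\Gamma_s(x)+2(G_{s-1}-G_s)$. Since
$\Gamma_s(x)\ge G_s$ and $1+2z\le(1+z)^2$, this gives
\begin{equation}\label{step}
\Gamma_s(x)\le\Gamma_{s-1}(x)+x\cdot a^s\le(G_{s-1}/G_s)^2\,\Gamma_s(x).
\end{equation}
By \eqref{basic}, $x\cdot a^s\le\Gamma_{s-1}(x)\sum_iq_i^s$, and
$1+\sum_iq_i^s\le e^{\psi_s}$. This proves (a).

Divide the second inequality in \eqref{step} by $x_i$ and minimize
over $x$. We obtain
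\begin{equation}\label{tele}
1+q_i^s\le\Big(\frac{G_{s-1}}{G_s}\Big)^2\frac{\Delta_i^s}{\Delta_i^{s-1}} .
\end{equation}
Let $z=w_i\ell_i/\epsilon$. We claim that
$\sum_s\log(1+q_i^s)\le6\log(1+z)$. By \eqref{basic},
$\sum_sq_i^s\le z$, which settles the case $z\le1$.

Let $z>1$. The levels with $\Delta_i^{s-1}\ge\ell_i$ contribute at
most $\sum_sa_i^s/\ell_i=1$. Let $s_1\le s_2$ be any two of the other
levels. At both of them, \eqref{basic} gives
$\epsilon\le G_{s-1}\le w_i\Delta_i^{s-1}<w_i\ell_i$. Hence by
\eqref{tele},
\[
\prod_{s=s_1}^{s_2}(1+q_i^s)\le(1+z)\Big(\frac{G_{s_1-1}}{G_{s_2-1}}\Big)^2
\frac{\Delta_i^{s_2-1}}{\Delta_i^{s_1-1}}\le(1+z)^4 .
\]
The total is at most $1+4\log(1+z)\le6\log(1+z)$, as claimed. The
remaining terms of $\sum_s\psi_s$ add up to
$2\log(1+\ell^*/\epsilon)$, and $\ell^*\le\ell_1=w_1\ell_1$.
\end{proof}

Put $\gamma=(\log2)/32$, and call a level $s$ \emph{regular} if
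\[
\psi_{s-d}+\cdots+\psi_s\le\gamma(d+1)\quad\text{for all }d\ge0.
\]
At a regular level, Lemma \ref{variation}(a) gives
\begin{equation}\label{slow}
2^{-(d+1)/32}\le\frac{\Gamma_{s-d-1}(x)}{\Gamma_s(x)}\le2^{(d+1)/32},
\qquad d\ge0,\ x\in K.
\end{equation}
Taking minima, the same bounds hold for $G$ and for each $\Delta_i$.
Finally let
\[
n_s=\frac{2^s}{G_s},\qquad
\Phi_s=\sum_{i=1}^k\frac1{\Delta_i^s}\sum_{d\ge0}2^{-d/8}a_i^{s-d}.
\]

\begin{lem}\label{local}
If $s$ is regular and $n_{s-1}<n\le n_s$, then under $\pi^*$,
\[
P\big(L_n>n(\ell^*+\epsilon)\big)\le\kappa\Phi_s .
\]
\end{lem}

\begin{proof}
Write $u=2^s$, and drop the index $s$ from
$v_s,G_s,\Gamma_s,\Delta_i^s,\Phi_s$. By \eqref{slow},
$u/3\le nG\le u$. Put $\beta=1/96$ and $g_t=\beta G\sqrt{n/t}$. For
$t\le n$,
\[
g_t\ge\beta G,\qquad tg_t\le u,\qquad\text{and}\qquad\sum_{t\le n}g_t\le2\beta nG.
\]
We may assume $\Phi\le\beta/2$, since otherwise the claim is trivial.
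By \eqref{basic},
\begin{equation}\label{xa}
x\cdot a^s\le\Gamma(x)\Phi,\qquad x\in K.
\end{equation}

We analyze the run of $\pi^*$ on the truncated losses $Y_{im}\wedge u$,
with the same uniform variables. Below, $I_i$, $J_t$, $x_t$ and $T_i$
refer to that run. Truncation does not change $h_i^j$ for $j\le s$.

\medskip\noindent\emph{Step 1: the selected index is small.}
Let $x^*\in K$ attain $v$. Then $x_i^*\le G/\Delta_i$ by
\eqref{basic}. By \eqref{mom},
\[
E(Y_{i1}\wedge u)^{9/8}\le\sum_{j\le s}2^{9j/8}P(Y_{i1}>2^{j-1})
\le\kappa u^{1/8}\sum_{d\ge0}2^{-d/8}a_i^{s-d}.
\]
For each $i$ with $x_i^*>0$ and each $l\ge0$, apply Lemma
\ref{index}(a) with $N=x_i^*n2^{-l-1}$ and
$\eta=\beta G2^{l/2}/x_i^*$. The exceptional probability is at most
\[
\kappa\,2^{-7l/16}\,\frac{x_i^*}G\,(nG)^{-1/8}E(Y_{i1}\wedge u)^{9/8}.
\]
These bounds add up to at most $\kappa\Phi$. Let $\mathcal O$ be the
event that no exception occurs. If $n2^{-l-1}<t\le n2^{-l}$, then
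$tx_i^*\ge N$ and $x_i^*\eta\le g_t$. Since $x^*$ has at most two
positive coordinates, \eqref{mom} and \eqref{xa} show that on
$\mathcal O$,
\begin{equation}\label{opt}
J_t(x_t)\le J_t(x^*)\le v+2G\Phi+2g_t\le v+3g_t,\qquad t\le n.
\end{equation}

\medskip\noindent\emph{Step 2: poor solutions are rarely used.}
Call a period $t\le n$ \emph{wasteful} if $x_t\cdot h^s>v+6g_t$, and
let $W$ be the sum of $\Gamma(x_t)$ over the wasteful periods. We show
that
\begin{equation}\label{waste}
E(W1_{\mathcal O})\le\kappa u\Phi .
\end{equation}

Consider a wasteful period on $\mathcal O$, and write $x=x_t$. Let
$s'\le s$ be the smallest level with $x\cdot h^{s'}>v+6g_t$. It exists
because $h^j\to0$ as $j\to-\infty$. Since $v\le\ell^*+\epsilon$,
\[
\Gamma_{s'-1}(x)=x\cdot h^{s'-1}-(\ell^*+\epsilon)+2G_{s'-1}\le6g_t+2G_{s'-1}.
\]
Applying \eqref{slow} to $\Gamma$ and to $G$, and using
$G\le g_t/\beta$, we obtain
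\begin{equation}\label{gap}
\Gamma(x)/g_t\le\kappa\,2^{(s-j)/16}\qquad\text{for all }j\le s'.
\end{equation}

Let $\xi_{ij}$ be the variable of Lemma \ref{index}(b) for population
$i$ and $b=2^j$. For $x_i>0$ put $\hat T_i=T_i(t-1)+1$. Let
$\mathcal U_i$ be the set of levels $j\le s'$ at which
\begin{equation}\label{unres}
\frac{x_i2^j}{\hat T_i}\Big(1+\xi_{ij}+\sqrt{tx_i/\hat T_i}\Big)>g_t .
\end{equation}
Lemma \ref{index}(b), at the largest level $j\le s'$ outside
$\mathcal U_i$, gives
\[
x_iI_i(T_i(t-1),tx_i)\ge x_ih_i^{s'}-g_t-\sum_{j\in\mathcal U_i}x_ia_i^j .
\]
If there is no such level, this holds because $I_i\ge0$. Add over the
at most two populations with $x_i>0$ and compare with \eqref{opt}. The
result is $\sum_i\sum_{j\in\mathcal U_i}x_ia_i^j>g_t$. By \eqref{gap},
\begin{equation}\label{charge}
\Gamma(x)\le\kappa\sum_i\sum_{j\in\mathcal U_i}2^{(s-j)/16}x_ia_i^j .
\end{equation}

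Next, a level belongs to $\mathcal U_i$ only while population $i$ has
few samples. Let $j=s-d\in\mathcal U_i$ and $y=\hat T_ig_t/(x_iu)$.
Since $tg_t\le u$, \eqref{unres} implies
$y<2^{-d}(1+\xi_{ij}+y^{-1/2})$. Distinguishing whether or not
$y\le2^{-2d/3}$, we get $y\le(2+\xi_{ij})2^{-2d/3}$. By \eqref{basic}
and \eqref{gap}, $x_i/g_t\le\kappa2^{d/16}/\Delta_i$. Therefore
\[
\hat T_i\le M_{id}:=\kappa(2+\xi_{i,s-d})\,2^{d/16-2d/3}\,u/\Delta_i .
\]
Summing \eqref{charge} over the wasteful periods gives
\[
W1_{\mathcal O}\le\kappa\sum_i\sum_{d\ge0}2^{d/16}a_i^{s-d}
\sum_{t\le n}x_{t,i}1\{T_i(t-1)+1\le M_{id}\}.
\]
Condition on the whole array $(Y_{im})$, which determines $M_{id}$ and
is independent of the uniform variables. The innermost sum has the
same conditional expectation as
$\sum_{t\le n}1\{A_t=i,\ T_i(t)\le M_{id}\}$, which is at most
$M_{id}$. Now $E\xi_{ij}\le1$ and $1/8-2/3<-1/8$, so \eqref{waste}
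follows.

We have $\sum_{t\le n}(x_t\cdot h^s-v)\le12\beta nG+W=nG/8+W$. By
Step 1, \eqref{waste} and Markov's inequality, with probability at
least $1-\kappa\Phi$,
\begin{equation}\label{pseudo}
\sum_{t\le n}(x_t\cdot h^s-v)\le nG/4 .
\end{equation}

\medskip\noindent\emph{Step 3: the realized loss.}
The terms in \eqref{pseudo} are nonnegative. Let $\zeta_t$ be the
indicator that the first $t$ of them add up to at most $nG/4$. It is
determined before period $t$, and by \eqref{xa},
\begin{equation}\label{var}
\sum_{t\le n}\zeta_t\,x_t\cdot a^s\le\Phi\sum_{t\le n}\zeta_t\Gamma(x_t)\le\tfrac54nG\Phi .
\end{equation}
Let $Y(t)$ be the entry of the array used in period $t$, before
truncation. By \eqref{mom} and \eqref{var}, the probability that
$\zeta_t=1$ and $Y(t)>u$ for some $t\le n$ is at most $5\Phi$. For the
same reason, the martingale sum
\[
\sum_{t\le n}\zeta_t\Big(Y(t)\wedge u-\sum_ix_{t,i}E(Y_{i1}\wedge u)\Big)
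\]
has variance at most $5unG\Phi\le15(nG)^2\Phi$. It exceeds $nG/2$ with
probability at most $60\Phi$.

Suppose that \eqref{pseudo} holds and neither of these two events
occurs. Then all $\zeta_t=1$ and no observed loss is truncated, so the
truncated and the original runs coincide up to period $n$. By
\eqref{mom}, \eqref{pseudo} and \eqref{var},
\[
L_n\le nv+\tfrac14nG+\tfrac52nG\Phi+\tfrac12nG\le n(v+G)=n(\ell^*+\epsilon).
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\Psi=\sum_s\psi_s$. At most $\Psi/\gamma$ levels are irregular,
by the covering argument of the Hardy--Littlewood maximal inequality.
Indeed, each irregular level is the right end of an interval of
integers on which the average of $\psi$ exceeds $\gamma$. Any finite
set of irregular levels can be covered by disjoint intervals of this
kind, chosen from right to left, and their total length is at most
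$\Psi/\gamma$.

At a regular level, \eqref{slow} gives
\[
\sum_i\frac{a_i^{s-d}}{\Delta_i^s}\le2^{(d+1)/32}\sum_iq_i^{s-d}
\le2^{(d+1)/32}\psi_{s-d}\,e^{\psi_{s-d}}\le2^{(d+1)/16}\psi_{s-d}.
\]
Hence $\Phi_s\le2\sum_{d\ge0}2^{-d/16}\psi_{s-d}$, and the sum of
$\Phi_s$ over the regular levels is at most $\kappa\Psi$.

The intervals $(n_{s-1},n_s]$ partition $(0,\infty)$. The sum of $1/n$
over the integers of one interval is at most
$1+\log(n_s/n_{s-1})\le2+\psi_s$, which is below 3 if $s$ is regular.
By Lemma \ref{local},
\[
D_\epsilon(\pi^*,f)\le\sum_{s\text{ irregular}}(2+\psi_s)
+\kappa\sum_{s\text{ regular}}\Phi_s\le\kappa\Psi .
\]
Lemma \ref{variation}(b) now gives the stated bound.

It remains to prove consistency. The policy is basic, so it meets the
cost constraint, and $\limsup S_n/n\le z^*$ a.s.\ by Lemma \ref{slln}.
The series $\sum_nn^{-1}1\{L_n>n(\ell^*+\epsilon)\}$ converges a.s.,
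since its expectation is finite. If $L_n>n(\ell^*+2\epsilon)$ then, as
$L_n$ is nondecreasing, the tail of this series from term $n$ is at
least $\log((\ell^*+2\epsilon)/(\ell^*+\epsilon))$. This can happen
only finitely often. Since $\epsilon$ is arbitrary,
$\liminf S_n/n\ge z^*$ a.s.
\end{proof}

\begin{cor}
The bounds \eqref{main} hold for all $\epsilon>0$, with the infimum
over policies consistent on $F^-$ and the supremum over $f\in F^-$
with all $\ell_i\le1$.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{upper}. By Theorem \ref{lower}, the
supremum is at least $\sum_{i\ge2}\log(1+w_i/\epsilon)$. If every
population has loss $N$ with probability $1/N$ and zero otherwise,
then \eqref{complete} applies to every policy. Letting $N\to\infty$,
the supremum is also at least $\log(1+1/\epsilon)$. Since $w_1=1$, the
average of these two bounds is the left side of \eqref{main}.
\end{proof}

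\section{Countably many populations}

The constant in \eqref{main} does not depend on $k$, and the sum stays
bounded as $k\to\infty$ exactly when $\sum_iw_i<\infty$, that is, when
$\sum_i1/c_i<\infty$. We show that this condition decides whether
consistency is possible at all. In this section $k=\infty$, the costs
are still nondecreasing, and the outcomes may have either sign.

\begin{thm}\label{countable}
A policy consistent on the class $\{f:\sup_iE|X_{i1}|\le1\}$ exists if
and only if $\sum_i1/c_i<\infty$. If the series diverges, then every
policy that is consistent on the members of $F^b$ in this class
satisfies
\[
\liminf_{n\to\infty}S_n/n=-\infty\quad\text{a.s.}
\]
under some instance of the class in which each population takes at
most two values.
\end{thm}

\begin{proof}
Suppose first that $\sum_iw_i=\infty$. Apply Lemma \ref{spikes} with
$\delta=\alpha_i=1/2$ and $\eta_i=2^{-i}$. Its proof uses consistency
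only on the instances $f^{(i)}$. In these, as in the final instance,
all mean losses are at most one. By the first Borel--Cantelli lemma,
$\sigma_i/N_i-2\mathcal E_i/w_i\to0$ a.s. For each $y>0$, the events
$\{\mathcal E_i\le yw_i\}$ are independent and their probabilities
have infinite sum. Hence $\liminf_i\sigma_i/N_i=0$ a.s. The finite
$\sigma_i$ are distinct and $L_{\sigma_i}\ge N_i$, so
$\limsup_nL_n/n=\infty$ a.s.

Now suppose that $\sum_iw_i<\infty$. We adapt the forced selections of
\cite{bk12}. Partition the perfect squares into infinite sets
$\tau_1,\tau_2,\ldots$, and use $x_t=x^{(i)}$ for $t\in\tau_i$. In the
other periods use an $x_t\in K$ that maximizes $x\cdot\hat\mu_t$ to
within $1/t$. Here $\hat\mu_t$ is the vector of current sample means,
with value zero for populations not yet sampled. This policy is basic.

Every population is sampled infinitely often, so
$\hat\mu_{t,i}\to\mu_i$ a.s. Let
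$M_i=\sup_mm^{-1}\sum_{l\le m}|X_{il}|$. The maximal inequality for
reversed martingales gives $P(w_iM_i>y)\le w_i/y$, so $w_iM_i\to0$
a.s.\ as $i\to\infty$. Since
$w_i|\hat\mu_{t,i}-\mu_i|\le w_i(M_i+1)$ for all $t$, we conclude that
\[
\rho_t=\sup_iw_i|\hat\mu_{t,i}-\mu_i|\to0\quad\text{a.s.}
\]
Each $x\in K$ has at most two positive coordinates, so
$|x\cdot(\hat\mu_t-\mu)|\le2\rho_t$. Thus
$z^*-4\rho_t-1/t\le x_t\cdot\mu\le z^*$ whenever $t$ is not a square,
and $|x_t\cdot\mu|\le1$ always. Lemma \ref{slln} gives $S_n/n\to z^*$
a.s.
\end{proof}

For example, with $C_0>1$, consistency is possible for the costs
$c_i=i^2$ and impossible for $c_i=i$.

\section{Conclusion and Extensions}

For outcomes bounded above, the consistency theorem of \cite{bk12} has
a quantitative form that needs no moment beyond the first. Each
population contributes a term of order $\log(1+w_i/\epsilon)$ to the
worst case of Spitzer's series, and no consistent policy does better.
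For infinitely many populations, the convergence of the sum of these
terms is necessary and sufficient for consistency.

Several questions remain. We have not determined the best constant in
\eqref{main}, and the constant given by our proof is large. Policy
$\pi^*$ meets the budget in expectation in every period, but not on
every sample path. It is also not designed for small expected regret,
and we do not know whether \eqref{main} can be attained together with
the nearly logarithmic regret of \cite{anj21}.

\end{document}
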